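# A Short Proof of the Admissibility Theorem for Spatial Random Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Admissibility Theorem of Pollak, Siskind, Harper, and Bouman says that the leaves of a tree of oriented splits can be arranged on a rectangular grid, consistently with those splits, in at most one way. We prove it in any number of dimensions by looking at a single line of pixels. The tree forces the order of the pixels on that line, so no other arrangement can decrease a coordinate of a leaf, and uniqueness follows by symmetry. The proof uses no induction over the tree and computes no sizes or positions of subrectangles. For finite trees, the same observation gives a formula for the arrangement and an exact test for its existence.

**Index Terms**

Admissible trees, context-free grammars, longest chains, spatial random trees.

## I. Introduction

This note gives a short proof of the theorem on which the spatial random trees (SRTs) of Pollak, Siskind, Harper, and Bouman [5] are built. An SRT generates an image by repeatedly splitting a rectangle in two. Its tree records the orientation of each split, but neither the location of the split nor the size of the image. The *Admissibility Theorem* [5, Theorem 1] states that, if the leaves can be arranged on a grid consistently with the splits, then the arrangement is unique.

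The proof in [5] is given in 2-D. It places the leaves from left to right, reconstructing at each step the rectangle of an earlier subtree and checking a divisibility condition. The shortest earlier route that we know of comes from picture grammars and straight-line programs [3, 6], where an array is assembled bottom-up by concatenation. Both arguments work by recovering the rectangles associated with subtrees.

We avoid these rectangles altogether. Two pixels in the same row can only be separated by a vertical split, and that split fixes their order in *every* arrangement. A leaf that lies in column $k$ in one arrangement therefore ends a sequence of $k$ leaves whose columns must increase in any other, so it cannot move to the left. The same holds for rows. Since this applies to both of two arrangements, they coincide.

The use of chains of ordering constraints to bound coordinates is familiar from rectangle packing [2, 4] and from Seidenberg's proof of the Erdős–Szekeres theorem [8]. Our contribution is the resulting proof of uniqueness, which we have not found in the literature. It relies on no outside results.

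Section II fixes the notation. Section III defines admissible trees, proves the theorem, and then treats the separate problem of constructing the arrangement. Section IV compares the proof with earlier work.

## II. Background

### A. Notation for Grids

Fix a dimension $D\ge 1$. For $p,q\in\mathbb Z^D$ with $p_d\le q_d$ for all $d$, the ***rectangle*** with corners $p$ and $q$ is

$$\square_{pq}=\{z\in\mathbb Z^D : p_d\le z_d\le q_d \text{ for } d=1,\dots,D\}.$$

A ***grid*** is a rectangle $\square_{\mathbf 1,M}$, where $\mathbf 1=(1,\dots,1)$. In 2-D, the first coordinate numbers the rows from the top and the second numbers the columns from the left.

### B. Trees and Splits

We consider the rooted trees generated by the grammar of [5]. An internal vertex $\alpha$ either has a single child, which is a leaf, or has two ordered children $C_1(\alpha)$ and $C_2(\alpha)$, both internal. In the second case $\alpha$ carries an ***orientation*** $o_\alpha\in\{1,\dots,D\}$. In 2-D, orientation 1 is a horizontal (top-bottom) split and orientation 2 is a vertical (left-right) split. The states and probabilities of the grammar play no part in the theorem.

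The ***yield*** $\mathcal Y(\alpha)$ of an internal vertex $\alpha$ is the set of leaves below it, and $\rho$ denotes the root. For leaves $\lambda$ and $\mu$, we write $\lambda\prec_d\mu$ if some vertex $\alpha$ of orientation $d$ has $\lambda\in\mathcal Y(C_1(\alpha))$ and $\mu\in\mathcal Y(C_2(\alpha))$. The paths from the root to two distinct leaves part at a vertex with two children. Hence

$$\lambda\ne\mu\quad\Longrightarrow\quad \lambda\prec_d\mu\ \text{ or }\ \mu\prec_d\lambda\ \text{ for some } d. \tag{1}$$

This is the only property of trees needed for the theorem.

## III. Admissible Trees

### A. Definition

A horizontal split puts the yield of its first child above that of its second child, and a vertical split puts it to the left. Accordingly, we say that a map $F=(F_1,\dots,F_D)$ from the leaves to $\{1,2,\dots\}^D$ ***respects the splits*** if, for every $d$,

$$\lambda\prec_d\mu\quad\Longrightarrow\quad F_d(\lambda)<F_d(\mu). \tag{2}$$

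**Example 1.** Take the tree of [5, Example 1], with leaves numbered $1,\dots,6$ from left to right. The root separates $\{1,2,3\}$ from $\{4,5,6\}$ horizontally, and all other splits are vertical. Then $3\prec_1 6$ and $4\prec_2 5\prec_2 6$. Every map that respects the splits must therefore put leaf 6 in a row numbered at least 2 and in a column numbered at least 3. ■

**Definition 1 (Admissible trees).** *An **admissibility function** for a tree $T$ is a bijection $F$ from $\mathcal Y(\rho)$ onto some grid $\square_{\mathbf 1,M}$ such that*

*(i) $F$ maps the yield of every internal vertex onto a rectangle, and*

*(ii) $F$ respects the splits.*

*The tree is **admissible** if it has such a function.*

Condition (ii) is not an added assumption. In [5] it is stated as the meaning of the production rules (Section III-B) rather than repeated in Definition 1, and the proof there uses it in Eqs. (10) and (11). Without it, even a tree with two leaves would have several arrangements.

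### B. Uniqueness

**Theorem 1 (Admissibility Theorem).** *In any dimension $D$, an admissible tree has exactly one admissibility function. In particular, the tree determines the size $M$ of the grid.*

*Proof.* Let $F$ and $G$ be admissibility functions, possibly onto different grids. Fix a leaf $\lambda$ and a coordinate $d$, and put $k=F_d(\lambda)$. Since $F$ fills a grid, there are leaves $\lambda_1,\dots,\lambda_k=\lambda$ such that $F(\lambda_i)$ is $F(\lambda)$ with its $d$-th coordinate replaced by $i$.

From $F(\lambda_i)$ to $F(\lambda_{i+1})$, only coordinate $d$ changes, and it increases. Of the alternatives in (1), the only one compatible with (2) is thus $\lambda_i\prec_d\lambda_{i+1}$. Applying (2) to $G$ gives

$$1\le G_d(\lambda_1)<G_d(\lambda_2)<\dots<G_d(\lambda_k),$$

so $G_d(\lambda)\ge k=F_d(\lambda)$. Exchanging $F$ and $G$ gives the opposite inequality. Hence $F=G$. ■

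### C. Constructing the Admissibility Function

The proof of the theorem is complete. Since the argument in [5] also constructs the admissibility function, we show how to recover that construction from ours.

Let $T$ be finite, as every admissible tree is: each of its internal vertices is an ancestor of one of its finitely many leaves. Let $H_d(\lambda)$ be the largest $k$ for which there is a chain $\lambda_1\prec_d\dots\prec_d\lambda_k=\lambda$. Each relation $\prec_d$ runs from left to right in the tree, so these numbers are finite and can be computed in that order from

$$H_d(\lambda)=1+\max\{H_d(\mu):\mu\prec_d\lambda\},\qquad \max\emptyset=0. \tag{3}$$

Put $H=(H_1,\dots,H_D)$ and $m=(m_1,\dots,m_D)$, where $m_d=\max_\lambda H_d(\lambda)$.

**Proposition 1.** *A finite tree has at most $m_1\cdots m_D$ leaves, with equality if and only if it is admissible. In that case $H$ is its admissibility function.*

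*Proof.* By (3), $H$ respects the splits, so by (1) it is injective. Its values lie in $\square_{\mathbf 1,m}$, which proves the bound.

Suppose that $F$ is an admissibility function. The proof of Theorem 1 exhibits a $\prec_d$-chain of $F_d(\lambda)$ leaves ending at $\lambda$, and by (2) no such chain is longer. Thus $H=F$. The image of $H$ is then a grid, necessarily $\square_{\mathbf 1,m}$, and equality holds.

Conversely, suppose that equality holds. Then $H$ is a bijection onto $\square_{\mathbf 1,m}$ satisfying (ii), and we check (i) from the root down. It holds at the root. Suppose that $H$ maps $\mathcal Y(\alpha)$ onto a rectangle $R$ and that $o_\alpha=d$. Let $c$ be the maximum of $H_d$ on $\mathcal Y(C_1(\alpha))$. By (2), the yields of the two children are mapped onto $\{z\in R:z_d\le c\}$ and $\{z\in R:z_d>c\}$. Both sets are nonempty, and so both are rectangles. ■

For example, a horizontal split that puts a row of two pixels above a single pixel has three leaves and $m=(2,2)$. Since $3<4$, this tree is inadmissible.

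## IV. Discussion and Conclusions

### A. The Original Proof

The proof in [5] is an induction over the leaves. It needs an observation about the corner occupied by the leftmost leaf of a subtree, the position and extent of the preceding rectangle, and a divisibility check for each of the two orientations. None of these appears in Subsection III-B, which also covers all dimensions at once.

### B. Bottom-Up Concatenation

Building an array from two smaller ones is standard for picture grammars [6] and slicing floorplans [7]. König and Lohrey [3, Section 5] describe it in arbitrary dimension. The lengths of the two parts add in the direction of concatenation and must agree in all other directions, and each expression satisfying these conditions evaluates to a unique picture.

To deduce Theorem 1 in this way, one shows that every admissibility function agrees with this evaluation. This takes three steps:

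1. Strengthen the claim to all subtrees, up to translation.
2. Use condition (i) to see that the rectangles of two siblings abut and have the same cross-section.
3. Match the offset of the second rectangle with the length of the first.

That induction is also short, and it gives a faster algorithm than a direct use of (3). Our proof is simpler in that it needs none of the three steps: there is no auxiliary claim, no recursion on subtrees, and no use of condition (i).

Indeed, the proof uses only one property of a grid, namely that it remains closed under lowering a coordinate to a smaller positive integer. It therefore shows, without change, that a tree has at most one map that respects the splits and whose image has this property. This covers staircase-shaped images, where the yields need not be rectangles.

### C. Longest Chains

Several ingredients are borrowed. Classifying pairs of leaves by the label of their youngest common ancestor is the usual description of a cograph by its cotree [1]. The labeling (3), and the injectivity argument for the bound in Proposition 1, are those of Seidenberg [8]. Longest-chain coordinates are used to compact rectangle packings by Murata et al. [4] and by Fekete and Schepers [2, Eq. (3) and Lemma 1].

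In those packing constructions, longest chains produce one placement among the many that satisfy the ordering constraints. The observation behind Theorem 1 is that a filled grid supplies such a chain along each of its lines, so the compacted placement is the only one that can fill a grid.
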